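# How Much Can an Assistant Save? The Optimal Complexity of Instance Shrinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance shrinking skips the gradient computation on training instances of small loss, which a cheap Assistant identifies for the main model. We determine how much this can save in smooth convex learning. Consider $N$ nonnegative, convex, $L$-smooth losses with $\ell_2$ regularization $\mu$, and put $\kappa=L/(\mu N)$. Without shrinking, the optimal cost is $\tilde\Theta(N(1+\sqrt\kappa))$ gradients. Suppose at most $s$ losses, with unknown indices, are nonzero at the optimum. We prove that the optimal number of gradients with an Assistant is
$$\tilde\Theta\big(s+\min\{s\kappa,\ \sqrt{Ns\kappa}\}\big).$$
A shrinking method attains this bound with logarithmic dependence on the accuracy and no margin condition. The lower bound holds in high dimension for all randomized algorithms, even if the Assistant reports exact losses and gradient norms. Without an Assistant, no method improves the worst-case total number of loss and gradient evaluations by more than logarithmic factors once $s\ge1+\sqrt\kappa$. Finally, overestimating $k$ losses costs only as much as increasing $s$ by $k$, whereas underestimating $1+\sqrt\kappa$ losses can remove the entire saving.

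## 1 Introduction

Most of the cost of training is spent on gradients, and many gradients are computed on instances that the model already fits. Zhang, Yu and Dhillon [17] proposed AutoAssist to avoid this work. A lightweight *Assistant* predicts which instances have small loss, and the main model, the *Boss*, trains mostly on the others. Their motivation was the support vector machine (SVM), whose solution depends only on the support vectors. Their theorem shows that shrinking preserves the $O(1/k)$ rate of stochastic gradient descent (SGD), but it does not quantify a saving.

If the $s$ support instances were known, one could discard the rest. They are not known, and the instances with large loss during training can be very different from those with nonzero loss at the optimum. It is therefore unclear how much of the saving an Assistant can recover, and whether an Assistant is needed at all.

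We answer both questions for smooth convex losses. Write
$$B^\star(N,s,\kappa)=s+\min\{s\kappa,\sqrt{Ns\kappa}\}.$$
Our contributions are the following, where $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

- We give a shrinking method that uses $\tilde O(B^\star)$ gradients and $\tilde O(N(1+\sqrt\kappa))$ loss queries (Theorem 1). Up to logarithms, it improves the optimal finite-sum gradient count by a factor of at least $\sqrt{N/s}$, and by $N/s$ when $\mu\ge L/N$.
- We prove that $\Omega(B^\star)$ gradients are necessary for all $N,s,\kappa$, even with a perfect Assistant (Theorem 2).
- We prove that $\Omega(N\min\{s,1+\sqrt\kappa\})$ queries are necessary in total (Theorem 3). For $s\ge1+\sqrt\kappa$, our method is thus nearly optimal in both counts at once.
- We show that an Assistant's false positives are cheap and its false negatives are not (Theorem 4).

| Information available | Calls to the Boss |
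|---|---|
| Support given in advance | $\tilde O(s(1+\sqrt\kappa))$, by [1] |
| Perfect Assistant | $\tilde\Theta(s+\min\{s\kappa,\sqrt{Ns\kappa}\})$, Theorems 1 and 2 |
| No Assistant, $s\ge1+\sqrt\kappa$ | $\tilde\Theta(N(1+\sqrt\kappa))$, [1] and Theorem 3 |

## 2 Related Work

Shrinking originated as a heuristic in SVM solvers [10, 8]. Safe screening [14] removes instances once they are certified to be inactive. Babanezhad et al. [2] observed that knowing the support could speed up variance reduction by a factor $N/s$, and proposed a skipping heuristic. The term $s\kappa$ has an analogue in fully corrective greedy selection [15], which bounds the number of selected coordinates and solves a subproblem after each selection.

Importance sampling [18], Selective-Backprop [9] and ordered SGD [11] favor instances with large gradients or losses. Das et al. [5] show that selection by approximate losses can reach a constant multiple of the optimal value faster than SGD, but their bound does not converge to the optimal value. For max-type objectives, sampling from exponential weights is used in [4, 3], with costs polynomial in the inverse accuracy.

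For general finite sums, Katyusha [1] uses $\tilde O(N+\sqrt{NL/\mu})$ gradients. Woodworth and Srebro [16] proved this optimal up to logarithms. Dorn [6] studies a related discovery problem, in which free gradient predictions are exact except on $k$ unknown components. That work concerns stationary points of nonconvex sums, and the other residuals vanish identically. Our non-support losses need only vanish at the optimum.

We use several known techniques. Our momentum step follows [1, 20], with random anchor updates as in [12] and nested anchors as in [19]. Thresholded losses appear in the top-$k$ objective [7]. Our lower bounds use the randomly rotated chains with dead zones of [16], and Theorem 3 hides links at random indices, as in [3, 6]. The new ingredients are a soft threshold under which the objective gap controls the number of active instances, and a construction that masks the support from a perfect Assistant.

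## 3 Hard shrinking *vs.* soft shrinking

### 3.1 The problem and its cost

After division by $\mu$, regularized empirical risk minimization becomes
$$\min_{w\in\mathbb R^d}\ P(w)=\sum_{i=1}^N f_i(w)+\tfrac12\|w\|^2 .$$
Let $w^*$ be the minimizer and $P^*=P(w^*)$.

**Property 1.** For some $\kappa>0$ and integer $1\le s\le N$:

- each $f_i$ is nonnegative, convex and $\kappa$-smooth, meaning that $\nabla f_i$ is $\kappa$-Lipschitz;
- the support $S=\{i:f_i(w^*)>0\}$ has at most $s$ elements.

The squared-hinge SVM with $s$ support vectors is an example. The losses need not come from a linear model.

A *forward call* at $(i,w)$ returns $f_i(w)$. A *backward call* returns $f_i(w)$ and $\nabla f_i(w)$. A perfect Assistant answers the forward calls, and the Boss answers the backward calls.

Algorithms may be randomized and adaptive, and may query and output arbitrary points. They are given $N,s,\kappa$, an accuracy $\varepsilon$ and a positive bound $\Delta\ge P(0)$. We require the total number of calls to be at most some $N_{\max}$, which may be arbitrarily large but is independent of $d$. Some such restriction is needed, since $d+1$ forward calls approximate a gradient.

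### 3.2 Soft shrinking

Ignoring losses below a threshold $T$ amounts to minimizing $\sum_i(f_i-T)_++\frac12\|w\|^2$. This objective is not smooth, and many instances may lie just above the threshold. We therefore add an exponential tail. Put $\ell=1+\ln N$, $\tau=T/\ell$, and
$$q(t)=\min\{1,e^{(t-T)/\tau}\},\qquad \varphi(t)=(t-T)_++\tau q(t).$$
Then $\varphi$ is convex and increasing, $\varphi'=q$, and $\varphi(t)\le t+\tau/N$ for $t\ge0$. Define
$$g_i=\varphi\circ f_i,\quad q_i=q\circ f_i,\quad G=\sum_i g_i,\quad Q=\sum_i q_i,\quad \Phi=G+\tfrac12\|\cdot\|^2 .$$
Since $\nabla g_i=q_i\nabla f_i$, the quantity $Q(w)$ is a soft count of the active instances.

### 3.3 The algorithm

Set
$$\Lambda=4\ell\max\{1,\kappa\},\qquad \alpha=\frac1{5\sqrt\Lambda},\qquad \eta=\frac\alpha N,\qquad K=\lceil20/\eta\rceil .$$
The method keeps an iterate $z$, a fast anchor $u$ and a slow anchor $v$. It has two modes.

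- **One anchor:** $M=2\sqrt\Lambda$ and $\beta=0$. The slow anchor is unused, and $q_i(v)$ and $\nabla g_i(v)$ are read as zero.
- **Two anchors:** $1\le M\le\sqrt\Lambda$ and $\beta=1/(5M)$.

In both modes $\gamma:=1-\alpha-\beta\ge0.7$. The working set and control variates are
$$\mathcal H=\{i:\max\{q_i(u),q_i(v)\}\ge1/M\},\qquad c_i=\begin{cases}\nabla g_i(u),&i\in\mathcal H,\\ \nabla g_i(v),&i\notin\mathcal H.\end{cases}$$
*Rebuilding* them takes $N$ forward and $|\mathcal H|$ backward calls at $u$. With two anchors, it also takes $N$ backward calls at $v$ if $v$ or $T$ is new.

**Algorithm 1.** Start with $z=u=v=0$ and $T=\Delta$. A *stage* consists of a rebuild followed by $K$ repetitions of these steps.

1. Set $x=\alpha z+\beta v+\gamma u$. Draw $i$ uniformly from $[N]$ and obtain $q_i(x)$ by a forward call.
2. Let $p_i=1$ if $i\in\mathcal H$, and $p_i=\min\{1,M\max\{q_i(x),q_i(v)\}\}$ otherwise. Draw $\xi\sim\mathrm{Bernoulli}(p_i)$.
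3. Set $\hat g=\sum_jc_j+\frac{N\xi}{p_i}(\nabla g_i(x)-c_i)$. This needs a backward call only if $\xi=1$.
4. Set $z^+=(z-\eta\hat g)/(1+\eta)$ and $y=x+\alpha(z^+-z)$. Replace $z$ by $z^+$.
5. Independently, replace $u$ by $y$ with probability $1/N$, and $v$ by $y$ with probability $\beta/N$. Rebuild if either is replaced.

After a stage, return $z$ if $T\le\varepsilon/(40N)$. Otherwise divide $T$ by $1+1/\ell$ and run another stage.

## 4 Theoretical Analysis

**Theorem 1.** *Assume Property 1. Run Algorithm 1 with one anchor if $s\kappa\le N$, and otherwise with two anchors and $M=\sqrt{N/s}$. Its output satisfies $\mathbb E\|z-w^*\|^2\le\varepsilon$. With $\mathcal L=\ln(2+N\Delta/\varepsilon)$, it makes in expectation*
$$O\big(B^\star\ell^3\mathcal L\big)\ \text{backward calls}\qquad\text{and}\qquad O\big(N(1+\sqrt\kappa)\ell^{3/2}\mathcal L\big)\ \text{forward calls}.$$

The proof uses four lemmas. Within a stage, define the gap
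$$\Gamma(w)=\Phi(w)-P^*+sT .$$

**Lemma 1.** *We have $\tau Q(w)\le\Gamma(w)$ for all $w$, and $\Gamma(w^*)\le2sT$. The gap $\tilde\Gamma$ of the next stage satisfies $\tilde\Gamma\le6\Gamma$.*

*Proof.* For $i\notin S$, the point $w^*$ minimizes $f_i$, so $\nabla f_i(w^*)=0$. Hence $w^*$ also minimizes $P_S=\sum_{i\in S}f_i+\frac12\|\cdot\|^2$, with value $P^*$. It follows that
$$\sum_i(f_i(w)-T)_++\tfrac12\|w\|^2\ \ge\ P^*-sT\qquad\text{for all }w.\tag{1}$$
The left side equals $\Phi(w)-\tau Q(w)$, which gives the first claim. The second follows from $\Phi\le P+\tau$.

Let tildes denote the next stage. Since $1/\tilde\tau=1/\tau+1/T$, we have $\tilde q\le eq$. Since $T-\tilde T=\tilde\tau$, we have $(t-\tilde T)_+\le(t-T)_++\tilde\tau\tilde q(t)$. Thus $\tilde\varphi\le\varphi+(2e-1)\tau q$, and $\tilde\Gamma\le\Gamma+5\tau Q\le6\Gamma$. ∎

Write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, and abbreviate $D_i=D_{g_i}$ and $D=D_G$. A nonnegative convex $\kappa$-smooth function $f$ satisfies the standard inequalities (see [13, §2.1])
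$$\|\nabla f(y)-\nabla f(x)\|^2\le2\kappa D_f(y,x),\qquad \|\nabla f(x)\|^2\le2\kappa f(x).\tag{2}$$
The next lemma says that instances of small weight have proportionally small curvature.

**Lemma 2.** *Let $\bar q=\max\{q_i(x),q_i(y)\}$. Then*
$$\|\nabla g_i(y)-\nabla g_i(x)\|^2\le2\Lambda\bar q\,D_i(y,x),\qquad D_i(y,x)\ge\frac{\tau(q_i(y)-q_i(x))^2}{2\bar q}.\tag{3}$$
*In particular, $g_i$ is $\Lambda$-smooth. If $q_i(x)<1$, then $\|\nabla g_i(x)\|^2\le\Lambda\tau q_i(x)^2/2$.*

*Proof.* Put $a=f_i(x)$, $b=f_i(y)$ and $r=q(b)-q(a)$. Then
$$D_i(y,x)=D_\varphi(b,a)+q(a)D_{f_i}(y,x).$$
Between $a$ and $b$ we have $q'\le\bar q/\tau$ almost everywhere, so
$$D_\varphi(b,a)=\int_a^b(q(t)-q(a))\,dt\ \ge\ \frac\tau{\bar q}\int_a^b(q(t)-q(a))q'(t)\,dt=\frac{\tau r^2}{2\bar q}.$$
This proves the second inequality in (3).

We claim that $br^2\le2\ell\bar qD_\varphi(b,a)$. For $b\le T=\ell\tau$ this follows from the last display. For $a,b\ge T$ we have $r=0$. For $a<T<b$ we have $\bar q=1$ and
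$$D_\varphi(b,a)=D_\varphi(T,a)+r(b-T)\ge r^2(\tau/2+b-T)\ge r^2b/(2\ell).$$

Now write
$$\nabla g_i(y)-\nabla g_i(x)=q(a)\big(\nabla f_i(y)-\nabla f_i(x)\big)+r\nabla f_i(y).$$
By (2) and the claim, its squared norm is at most
$$4\kappa q(a)^2D_{f_i}(y,x)+4\kappa br^2\le8\kappa\ell\bar qD_i(y,x).$$
This proves the first inequality. Adding it to the one with $x$ and $y$ exchanged gives smoothness. Finally, $q_i(x)<1$ implies $f_i(x)<T$, so $\|\nabla g_i(x)\|^2\le2\kappa Tq_i(x)^2$. ∎

In the next two lemmas, expectations are conditional on the state at the start of a step.

**Lemma 3.** *We have $\mathbb E\hat g=\nabla G(x)$ and*
$$\alpha\eta\,\mathbb E\|\hat g-\nabla G(x)\|^2\le\gamma D(u,x)+\beta D(v,x)+\tfrac\alpha{10}\Gamma(x).$$

*Proof.* Unbiasedness is immediate. Bounding the variance by the second moment of the sampled term shows that the left side is at most $\alpha^2\sum_iV_i$, where $V_i=\|\nabla g_i(x)-c_i\|^2/p_i$. We apply Lemma 2 in three cases.

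*Case 1: $i\in\mathcal H$.* Then $V_i\le2\Lambda D_i(u,x)$.

*Case 2: $i\notin\mathcal H$ and $q_i(x)>2/M$.* Then $p_i=1$, $M>2$ and $q_i(u)<q_i(x)/2$. By (3),
$$D_i(u,x)\ge\tau q_i(x)/8\ge\tau/(4M).$$
Both $\|\nabla g_i(u)\|^2$ and $\|c_i\|^2$ are therefore at most $\Lambda\tau/(2M^2)\le\Lambda D_i(u,x)$. The triangle inequality through $\nabla g_i(u)$ gives
$$V_i\le(\sqrt2+2)^2\Lambda D_i(u,x)\le12\Lambda D_i(u,x).$$

*Case 3: $i\notin\mathcal H$ and $q_i(x)\le2/M$.* Then $p_i\ge\frac M2\max\{q_i(x),q_i(v)\}$. With two anchors, (3) gives $V_i\le4\Lambda D_i(v,x)/M$. With one anchor, $M\ge4$ and $c_i=0$, so $V_i\le\Lambda\tau q_i(x)/M$. These last terms sum to at most $\Lambda\Gamma(x)/M$ by Lemma 1.

To finish, use $\alpha^2\Lambda=1/25$ and $12/25\le\gamma$. With two anchors $4/(25M)\le\beta$, and with one anchor $1/(25M)=\alpha/10$. ∎

Let $\omega_u=\gamma+\alpha/4\le1$. With two anchors let $\omega_v=1+\alpha/(4\beta)\le5/4$, and with one anchor let $\omega_v=0$. Define
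$$\Psi=\omega_u\Gamma(u)+\omega_v\Gamma(v)+\tfrac{1+\eta}2\|z-w^*\|^2 .$$

**Lemma 4.** *The value $\Psi^+$ after one step satisfies*
$$\mathbb E\Psi^++\tfrac\eta{10}\big(\Gamma(x)+\mathbb E\Gamma(y)\big)\le(1-\eta/5)\Psi+2\eta sT .$$

*Proof.* Put $\zeta=z^+-z$, and recall that $\alpha/\eta=N$. Smoothness of $G$ and Young's inequality give
$$G(y)\le G(x)+\alpha\langle\hat g,\zeta\rangle+\alpha\eta\|\hat g-\nabla G(x)\|^2+\big(\tfrac N4+\tfrac N{50}\big)\|\zeta\|^2 .$$
The point $z^+$ minimizes the quadratic $\langle\hat g,\cdot\rangle+\frac12\|\cdot\|^2+\frac1{2\eta}\|\cdot-z\|^2$. Hence
$$\alpha\langle\hat g,\zeta\rangle+\tfrac\alpha2\|z^+\|^2+\tfrac N2\|\zeta\|^2+\tfrac{N(1+\eta)}2\|z^+-w^*\|^2=\alpha\langle\hat g,w^*-z\rangle+\tfrac\alpha2\|w^*\|^2+\tfrac N2\|z-w^*\|^2 .$$
Since $\alpha(w^*-z)=\alpha(w^*-x)+\beta(v-x)+\gamma(u-x)$,
$$G(x)+\alpha\langle\nabla G(x),w^*-z\rangle\le\alpha G(w^*)+\beta\big(G(v)-D(v,x)\big)+\gamma\big(G(u)-D(u,x)\big).$$
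Also, $\|y\|^2\le\alpha\|z^+\|^2+\beta\|v\|^2+\gamma\|u\|^2$ by convexity.

Combine these four relations, take expectations, and cancel the divergences by Lemma 3. Subtracting $P^*-sT$, using $\Gamma(w^*)\le2sT$, and dividing by $N$ yields
$$\mathbb E\Big[\tfrac{\Gamma(y)}N+\tfrac{1+\eta}2\|z^+-w^*\|^2+\tfrac15\|\zeta\|^2\Big]\le\mathcal R+\tfrac\eta{10}\Gamma(x),\tag{4}$$
where
$$\mathcal R=2\eta sT+\frac{\beta\Gamma(v)+\gamma\Gamma(u)}N+\tfrac12\|z-w^*\|^2 .$$

The function $\Gamma$ is nonnegative, convex and $2N\Lambda$-smooth. By (2) and Young's inequality,
$$\Gamma(x)\le2\Gamma(y)+2N\Lambda\|x-y\|^2=2\Gamma(y)+\tfrac{2N}{25}\|\zeta\|^2 .$$
Adding $\eta/5$ times this inequality to (4) gives
$$\mathbb E\Big[\tfrac{1-\alpha/2}N\Gamma(y)+\tfrac{1+\eta}2\|z^+-w^*\|^2\Big]+\tfrac\eta{10}\big(\Gamma(x)+\mathbb E\Gamma(y)\big)\le\mathcal R .$$

After step 5, the anchor terms of $\Psi^+$ have expectation
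$$\omega_u\big(1-\tfrac1N\big)\Gamma(u)+\omega_v\big(1-\tfrac\beta N\big)\Gamma(v)+\tfrac{\omega_u+\beta\omega_v}N\mathbb E\Gamma(y),$$
and $\omega_u+\beta\omega_v\le1-\alpha/2$. The left side of the lemma is thus at most
$$(\omega_u-\tfrac\eta4)\Gamma(u)+(\omega_v-\tfrac\eta4)\Gamma(v)+\tfrac12\|z-w^*\|^2+2\eta sT,$$
where the $v$ term is absent with one anchor. Each of the first three coefficients is at most $1-\eta/5$ times its counterpart in $\Psi$. ∎

*Proof of Theorem 1.* We show by induction that each stage starts with $\mathbb E\Psi_0\le240sT$. For the first stage this follows from $\Gamma(0)\le3s\Delta$ and $\|w^*\|^2\le2\Delta$. Within a stage, Lemma 4 gives
$$\mathbb E\Psi_t\le\big(240(1-\eta/5)^t+10\big)sT,\qquad\text{so}\qquad\mathbb E\Psi_K\le20sT .$$
On passing to the next stage, $\Psi$ grows by a factor of at most $6$ by Lemma 1, and $T$ falls by a factor of at most $2$. This completes the induction. At the end, $\mathbb E\|z-w^*\|^2\le40sT\le\varepsilon$. There are $O(\ell\mathcal L)$ stages.

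It remains to count calls. Summing Lemma 4 over a stage gives
$$\sum_{t<K}\mathbb E[\Gamma(x_t)+\Gamma(y_t)]\le140KsT .$$
Also $\mathbb E\Psi_t\le250sT$ for all $t$. By Lemma 1, the expectations of $Q(u),Q(v),Q(x),Q(y)$, averaged over the stage, are all $O(s\ell)$.

We have $|\mathcal H|\le M(Q(u)+Q(v))$. Step 3 therefore makes a backward call with probability $O\big(\frac MN(Q(u)+Q(v)+Q(x))\big)$. Step 5 rebuilds with probability at most $2/N$, independently of $y$. The new working set has size at most $M(Q(u)+Q(v)+2Q(y))$. Replacements of $v$ add $\beta$ expected backward calls per step. Including the initial rebuild, a stage costs in expectation
$$O\big(\sqrt\Lambda\,(Ms\ell+N\beta)\big)\ \text{backward calls}\qquad\text{and}\qquad O(N\sqrt\Lambda)\ \text{forward calls}.\tag{5}$$

With one anchor, the first quantity is $O(s(1+\kappa)\ell^2)$. If $s\kappa>N$, the choice $M=\sqrt{N/s}\le\sqrt\Lambda$ is admissible and gives $O(\sqrt{Ns\kappa}\,\ell^{3/2})$. Multiplying by the number of stages proves the theorem. ∎

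**Unknown $s$.** Only the choice of mode and $M$ uses $s$, and convergence holds for every admissible choice. Run the one-anchor mode together with the two-anchor modes for all powers of two $M\le\min\{\sqrt N,\sqrt\Lambda\}$. Divide $\varepsilon$ by the number of copies, interleave their backward calls, and return the first output. Its squared error is at most the sum of all the squared errors, and the cost grows only logarithmically.

**Losses that never vanish.** The support assumption was used only in (1). Suppose instead that the losses at $w^*$ outside some set $S$ of size $s$ sum to $\sigma$. Then $\|\nabla P_S(w^*)\|^2\le2N\kappa\sigma$ by (2), so strong convexity gives $P_S\ge P^*-(1+N\kappa)\sigma$. Thus (1) holds with $2s$ in place of $s$ whenever $(1+N\kappa)\sigma$ is below the final threshold. For logistic regression, it suffices that all but $s$ instances have logarithmically large margin.

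## 5 The limits of learning with an Assistant

Exact losses are informative, since finite differences estimate gradient norms and inner products between gradients. A hard problem must hide its support from all such tests. We first develop two tools.

### 5.1 Hidden chains

Let the rows $a_1,\dots,a_n$ of $A\in\mathbb R^{n\times d}$ be a uniformly random orthonormal family. Consider an adaptive procedure with two operations. A *probe* at $w$ returns $Aw$. A *reveal* returns a chosen row that has not yet been revealed. At any time, let $W$ be the span of the probed points and revealed rows, and let $U$ index the unrevealed rows. We write $\Pi$ for Euclidean projection.

**Lemma 5.** *Suppose there are at most $n_0$ probes and $d\ge n_0+n+16n_0n/\delta^2$. With probability at least $15/16$, at all times*
$$\sum_{k\in U}\|\Pi_Wa_k\|^2\le\delta^2 .\tag{6}$$

*Proof.* The left side equals $Y=\|A\Pi_W\|_F^2-(n-|U|)$. Each operation extends $W$ by at most one unit vector $e\perp W$, which increases $\|A\Pi_W\|_F^2$ by $\|Ae\|^2\le1$. A reveal also decreases $|U|$ by one, so it cannot increase $Y$.

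For a probe, $e$ is determined by the history. Given the history, the law of $A$ is invariant under rotations fixing $W$ pointwise, because these preserve Haar measure and all earlier answers. Averaging over an orthonormal basis of $W^\perp$ bounds the conditional mean of $\|Ae\|^2$ by $n/(d-n_0-n)$. The total increase of $Y$ thus has mean at most $\delta^2/16$. Apply Markov's inequality. ∎

Call this the *good event*. On it,
$$\sum_{k\in U}\langle a_k,w\rangle^2\le\delta^2\|w\|^2\qquad\text{for all }w\in W.\tag{7}$$

A *chain* is a sequence $b_1,\dots,b_R$ of distinct rows. Put $b_0=0$, $\theta=1/(2\sqrt n)$ and $\delta=\theta/(8R)\le1/16$. The *links* of the chain are the constraints
$$\langle b_1,w\rangle\ge\theta,\qquad\langle b_t-b_{t-1},w\rangle\ge-2\delta\quad(2\le t\le R).$$
Let $e_t(w)\ge0$ be the amount by which link $t$ is violated. Telescoping and Cauchy–Schwarz give
$$\langle b_t,w\rangle\ge\theta-2\delta R-\Big(R\sum_re_r(w)^2\Big)^{1/2}\qquad(1\le t\le R).\tag{8}$$

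Let $I\subseteq[R]$ contain no two consecutive integers. Let $Z_I$ be the set satisfying the links in $I$, and define
$$\rho_I(w)=\tfrac12\operatorname{dist}\big(w,\ Z_I\cap\{\|\cdot\|\le1\}\big)^2 .$$
This function is nonnegative, convex and $1$-smooth. The links in $I$ have orthogonal normals, so
$$\rho_I(w)\ge\tfrac14\sum_{t\in I}e_t(w)^2,\qquad\rho_I(w)\ge\tfrac12(\|w\|-1)_+^2 .\tag{9}$$
The unit ball is what lets us allow queries of arbitrary norm.

**Lemma 6.** *We have*
$$\nabla\rho_I(w)=y_0w-\sum_{t\in I}y_t(b_t-b_{t-1}),\tag{10}$$
*where $\rho_I(w)$ and the scalars $y_0,y_t$ are functions of $(Aw,\|w\|)$. Suppose the good event holds, $w\in W$, $t\in I$, $t\ge2$, and both $b_{t-1}$ and $b_t$ are unrevealed. Then $y_t=0$. If also $I=\{t\}$, then $\rho_I$ and $\rho_\emptyset$ have the same value and gradient at $w$.*

*Proof.* For $\lambda\ge0$, put $w'=w/(1+\lambda)$. By orthogonality of the normals,
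$$p:=\Pi_{Z_I}(w')=w'+\sum_{t\in I}y_t(b_t-b_{t-1}),\qquad y_t=\frac{e_t(w')}{\|b_t-b_{t-1}\|^2}.$$
Take the least $\lambda$ with $\|p\|\le1$. It exists because $\|\Pi_{Z_I}(0)\|\le\theta<1$. The point $p$ minimizes $\|\cdot-w\|^2+\lambda\|\cdot\|^2$ over $Z_I$, and either $\lambda=0$ or $\|p\|=1$. Hence $p$ is the projection of $w$ onto the intersection of $Z_I$ with the unit ball, and $\nabla\rho_I(w)=w-p$. All scalars in this computation depend only on $Aw$ and $\|w\|$.

For the second claim, let $w''\in W$ be $w'$ minus its projection onto the revealed rows. The component of $w''$ orthogonal to all rows equals that of $p$, and so has norm at most $1$. By (7), $\|w''\|^2\le1+\delta^2\|w''\|^2$, whence $\|w''\|^2\le2$. Using (7) again,
$$\langle b_t-b_{t-1},w'\rangle^2\le2\delta^2\|w''\|^2\le4\delta^2 .$$
So link $t$ holds at $w'$, and $y_t=0$. If $I=\{t\}$, then $p=w'$, which is the projection of $w$ onto the unit ball. ∎

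### 5.2 A perfect Assistant

**Theorem 2.** *For all $1\le s\le N$, $\kappa>0$ and $N_{\max}$, there is a distribution over problems with Property 1, with $\|w^*\|>0$ fixed, such that the following holds. Every algorithm that makes at most $N_{\max}$ calls and achieves $\mathbb E\|\hat w-w^*\|^2\le\frac12\|w^*\|^2$ makes $\Omega(B^\star(N,s,\kappa))$ backward calls in expectation.*

*This remains true if a forward call also returns the norm of the gradient and its inner products with the gradients at all earlier queries.*

The idea is to give each instance a private chain. The support instance is indistinguishable from the others until its chain has been fully revealed.

*Proof.* We first construct one block with at most $N'=\lfloor N/s\rfloor$ instances and support size one.

*Construction.* Put $\nu=\kappa/27$, and assume for now that $\nu\ge256$. Let
$$m=\min\{N',\lfloor\nu/256\rfloor\},\qquad R=\big\lfloor\sqrt{\nu/(256m)}\big\rfloor,\qquad n=mR .$$
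Then $n=\Omega(\min\{\kappa,\sqrt{N'\kappa}\})$ and $mR^2\le\nu/256$. Choose $d$ as in Lemma 5 with $n_0=N_{\max}+1$.

Split the rows of $A$ into $m$ chains of length $R$. Let $h_j=\nu(\rho_{\rm odd}+\rho_{\rm even})$, using the odd and even links of chain $j$. Put
$$\bar a=n^{-1/2}\sum_ka_k,\qquad\chi(w)=1-\langle\bar a,w\rangle,\qquad\psi(t)=\max_{0\le y\le1}\big(yt-\tfrac{y^2}2\big).$$
Draw $J$ uniformly from $[m]$, independently of $A$. The losses are
$$f_J=h_J+\psi(\chi-h_J),\qquad f_j=h_j\quad(j\ne J).$$

*Property 1.* Each $h_j$ is nonnegative, convex and $2\nu$-smooth. The function $f_J\ge0$ is convex because it is the maximum of $(1-y)h_J+y\chi-y^2/2$ over $y\in[0,1]$. By (9),
$$h_J(w)\ge\nu(\|w\|-1)^2>\chi(w)\qquad\text{if }\|w\|\ge2.\tag{11}$$
So wherever $h_J\le\chi$ we have $h_J\le3$, and then $\|\nabla h_J\|^2\le12\nu$ by (2). Along any unit-speed line, $f_J$ has a locally Lipschitz derivative. Its second derivative is almost everywhere at most $2\nu+(\sqrt{12\nu}+1)^2\le27\nu$. Thus $f_J$ is $\kappa$-smooth.

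Since $\psi$ is $1$-Lipschitz, $P(w)\ge\psi(\chi(w))+\frac12\|w\|^2$. The right side is minimized at $\bar a/2$. This point lies in the unit ball and satisfies every link, so all $h_j$ vanish there and equality holds. Hence $w^*=\bar a/2$, and the support is $\{J\}$.

*Masking.* Suppose the good event holds, $w\in W$, and the last row $b_R$ of chain $J$ is unrevealed. We claim that $h_J(w)>\chi(w)$, so that $f_J=h_J$ near $w$. By (11) we may assume $\|w\|<2$. Then $\langle b_R,w\rangle\le2\delta$ by (7), and (8) gives $R\sum_te_t(w)^2\ge\theta^2/4$. By (9),
$$h_J(w)\ge\frac{\nu\theta^2}{16R}=\frac{\nu}{64mR^2}\ge4>\chi(w).$$

*Simulation.* We run the algorithm without using $J$. On a call $(j,w)$, probe $w$ and return $h_j(w)$. On a backward call, also reveal the first unrevealed row of chain $j$, if there is one. Return the gradient of $h_j$ computed from (10), omitting terms that involve a row still unrevealed. On the good event, Lemma 6 applied just before the reveal shows that the omitted terms are zero.

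By (10), norms and inner products of these gradients are determined by the probed points and their images under $A$. They can therefore be returned without any reveal. Abort if the algorithm attempts more than $n/16$ backward calls. Otherwise, probe its output $\hat w$.

At most $m/16$ chains are fully revealed. Since $J$ is independent of the simulation, chain $J$ is among them with probability at most $1/16$. With probability at least $7/8$, it is not among them and the good event holds. In that case masking shows that the simulation agrees with the true run. If there is no abort, then $\hat w\in W$, and (6) gives
$$\|\Pi_W\bar a\|\le\tfrac14+n^{-1/2}\sum_{k\in U}\|\Pi_Wa_k\|\le\tfrac14+\delta\le\tfrac5{16}.$$
Since $(5/16)^2<1/8$, the number $B$ of backward calls in the true run satisfies
$$\Pr\big[B\le n/16\ \text{ and }\ \|\hat w-w^*\|^2<\tfrac78\|w^*\|^2\big]\le\tfrac18 .\tag{12}$$

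If $\nu<256$, take instead $n=1$ and the single loss $\frac\kappa2(1-\langle a_1,w\rangle)^2$. Then $w^*=\frac{\kappa}{1+\kappa}a_1$. Forward calls need only probes, so (12) follows from Lemma 5 with $\delta=1/16$. In both cases $sn=\Omega(B^\star)$.

*Direct sum.* Place $s$ independent copies of the block on disjoint sets of coordinates, and pad with zero losses. Conditioning on the other blocks shows that (12) holds for each block. Suppose the expected total number of backward calls is at most $sn/64$. By Markov's inequality, a uniformly chosen block receives more than $n/16$ of them with probability at most $1/4$. Therefore
$$\mathbb E\|\hat w-w^*\|^2\ge\tfrac78\big(1-\tfrac18-\tfrac14\big)\|w^*\|^2>\tfrac12\|w^*\|^2 .\qquad∎$$

In these problems $P(0)$ and $\|w^*\|$ do not depend on $d$, and $P(0)/\|w^*\|^2=O(\kappa+1/\kappa)$. Theorems 1 and 2 therefore match up to logarithmic factors. In particular, selection by exact gradient norms or by gradient matching cannot improve the worst-case order.

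### 5.3 No Assistant

**Theorem 3.** *For all $1\le s\le N$ and $\kappa>0$, there is a distribution over problems with Property 1, with $\|w^*\|>0$ fixed, such that the following holds. Every algorithm achieving $\mathbb E\|\hat w-w^*\|^2\le\frac1{32}\|w^*\|^2$ makes $\Omega(N\min\{s,1+\sqrt\kappa\})$ calls in expectation, counting both kinds.*

*Moreover, there is a fixed function $f_0$ such that $f_i\ge f_0$ for all $i$, and $f_i=f_0$ for all but at most $\min\{s,1+\sqrt\kappa\}$ indices.*

*Proof.* Suppose first that $\kappa\ge32$. Use a single chain with $n=R=\min\{s,\lfloor\sqrt{\kappa/32}\rfloor\}$, and choose $d$ as in Lemma 5 with $n_0=NR+1$. Draw distinct uniform indices $i_1,\dots,i_R$. Set $f_{i_t}=\kappa\rho_{\{t\}}$, and let every other loss be $f_0=\kappa\rho_\emptyset$.

All losses vanish at $\theta\sum_tb_t$, so $P^*\le1/8$ and $\|w^*\|\le1/2$. Thus $f_0(w^*)=0$, and Property 1 holds. By (9), $\sum_te_t(w^*)^2\le1/(2\kappa)$. Since $R^2\le\kappa/32$, inequality (8) gives
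$$\langle b_t,w^*\rangle\ge\theta/2=1/(4\sqrt R)\qquad\text{for all }t.\tag{13}$$

Simulate the algorithm with a counter $r$, initially zero. On a call $(i,w)$, probe $w$. If $r<R$ and $i=i_{r+1}$, reveal $b_{r+1}$ and increment $r$. If now $i\in\{i_1,\dots,i_r\}$, answer exactly using Lemma 6. Otherwise answer using $f_0$. On the good event all answers are correct, again by Lemma 6. Abort if more than $NR/256$ calls are attempted, and otherwise probe the output.

Let $R'=\lceil R/2\rceil$, and call the period with counter value $r$ phase $r$. Until $i_{r+1}$ is hit, the queried indices are determined by $A$, the algorithm's random bits and $i_1,\dots,i_r$. For $r<R'$, the index $i_{r+1}$ is conditionally uniform on at least $N/2$ positions. So phase $r$ is completed within $N/64$ calls with probability at most $1/32$. If the counter reaches $R'$ before the abort, at least half of the first $R'$ phases are this short. By Markov's inequality, this has probability at most $1/16$.

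Hence, with probability at least $7/8$, the good event holds and at least half of the rows remain unrevealed. By (13), the projection of $w^*$ onto those rows has norm at least $1/\sqrt{32}$. If there is no abort, (7) bounds the norm of the same projection of $\hat w$ by $\delta(\frac12+\|\hat w-w^*\|)$. As $\delta\le1/16$, it follows that $\|\hat w-w^*\|\ge1/8$.

An algorithm with at most $NR/1024$ expected calls exceeds the limit with probability at most $1/4$. Its mean squared error is therefore at least $\frac58\cdot\frac1{64}>\frac1{32}\|w^*\|^2$.

For $\kappa<32$, take $d=1$ and $f_0=0$. Put the loss $\frac\kappa2(1-\sigma w)^2$ at a uniform index, where $\sigma$ is a uniform sign. The first $N/4$ calls find it with probability at most $1/4$, and a run that sees only zero losses is independent of $\sigma$. So the probability of using at most $N/4$ calls and having error below $|w^*|$ is at most $3/4$. With at most $N/32$ expected calls, the mean squared error is then at least $|w^*|^2/8$. ∎

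An Assistant that learns only from the Boss's answers is part of the algorithm in Theorem 3. When $s\ge1+\sqrt\kappa$, a worst-case saving therefore requires cheap information about the instances from some other source.

## 6 Learning with an imperfect Assistant

Suppose now that the Assistant reports estimates $\hat f_i(w)$, and that every exact evaluation is charged to the Boss.

**Theorem 4.** *Assume Property 1.*

1. *Suppose that at every $w$ we have $\hat f_i(w)\ge f_i(w)$ for all $i$, and $\hat f_i(w)\le(1+1/\ell)f_i(w)$ for all but $k$ indices, which may depend on $w$. Then mean squared error $\varepsilon$ is attainable with $O(B^\star(N,s',\kappa)\ell^3\mathcal L)$ expected Boss calls, where $s'=\min\{N,s+k\}$.*
2. *For every $k\ge1$, there is an Assistant that is exact except for underestimating at most $k$ losses, and with which $\Omega(N\min\{k,s,1+\sqrt\kappa\})$ Boss calls are necessary in the sense of Theorem 3.*

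*Proof.* For the first part, use the scores $\hat q_i=q(\hat f_i)$ in place of $q_i$ when forming $\mathcal H$ and $p_i$. Choose the mode and $M$ using $s'$. Backward calls still give $\nabla g_i$ exactly.

Since $\hat q_i\ge q_i$, an index outside $\mathcal H$ still has $q_i(u),q_i(v)<1/M$, and $p_i$ can only increase. Lemmas 3 and 4 therefore hold unchanged. The inequality $q((1+1/\ell)t)\le eq(t)$ gives
$$\sum_i\hat q_i\le\min\{N,\ eQ+k\}.$$
Thus (5) holds with $s'$ in place of $s$, and the Assistant answers all forward calls.

For the second part, apply Theorem 3 with $\min\{k,s\}$ in place of $s$, and let $\hat f_i=f_0$ for all $i$. This Assistant has the stated accuracy, and its answers carry no information about the problem. ∎

## 7 Conclusions

We have determined, up to logarithmic factors, how many gradients are needed for smooth convex learning when an Assistant supplies the losses. Soft shrinking attains the optimum $s+\min\{s\kappa,\sqrt{Ns\kappa}\}$. When $\mu\ge L/N$, this recovers the full saving of knowing the support. For weaker regularization, even a perfect Assistant loses a factor of $\min\{\sqrt\kappa,\sqrt{N/s}\}$ relative to a known support. The results also suggest a design rule: an Assistant should err toward calling an instance hard.

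Our theorems count oracle calls for convex losses. They do not cover deep networks, and they do not show how to train an Assistant that meets the first condition of Theorem 4. The optimal number of forward calls when $s<1+\sqrt\kappa$ also remains open.
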